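# A short proof of strong convergence for Tian's regularized schemes in constrained convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian proposed an implicit and an explicit regularized gradient-projection scheme for a solvable convex minimization problem with inverse strongly monotone gradient in a Hilbert space. We derive the strong convergence of both from one estimate. If the viscosity parameter is small, and the regularization parameter is small relative to it, then a step from any feasible point either lands near the selected minimizer or reduces the distance to it by a definite factor. No preliminary bound on the iterates, proof of asymptotic regularity, or lemma on real sequences is needed. The two summability conditions in Tian's theorem on the explicit scheme also become unnecessary. The split feasibility problem is treated as an application.

**MSC:** 47H09; 47H05; 47J25; 90C25

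**Keywords:** gradient projection; regularization; viscosity approximation; strong convergence; variational inequality; split feasibility problem

## 1 Introduction

In an infinite-dimensional Hilbert space, the gradient-projection iterates for a smooth convex problem may converge weakly without converging in norm. Norm convergence can be restored by mixing each step with a fixed anchor, as in Browder [1] and Halpern [2], or with a contraction, as in the viscosity method [3, 4]. Xu [5] and Ceng, Ansari and Yao [6] studied such modifications by means of averaged mappings.

Tian [7] combined this approach with Tikhonov regularization and obtained convergence theorems for an implicit and an explicit scheme. The two proofs are separate. For the explicit scheme, the argument bounds the iterates, compares consecutive operators to show that $\|x_{n+1}-x_n\|\to0$, identifies the weak cluster points, and finishes with Xu's lemma on real sequences [4]. The comparison uses the assumption that both parameter sequences have summable differences.

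For averaged or strongly nonexpansive mappings, assumptions of this kind are known to be avoidable [8–10]. The shortest route we know is that of Maingé [11]. One bounds the iterates and then distinguishes two cases, according to whether the error is eventually monotone. If it is not, one passes to indices at which it increases. Saejung and Yotkaew [12] and He and Yang [13] packaged this case analysis in lemmas on real sequences. See [14, 15] for general theorems on sequences of mappings, and [16, 17] for recent proofs that likewise use a scalar lemma or Maingé's indices.

Our aim is a shorter, self-contained proof of Tian's two theorems. Let $F$ be one step of the method, with viscosity parameter $\theta$ and regularization parameter $\alpha$, and let $x^*$ be the intended limit. Under Tian's assumptions, recalled in Section 3, we show that there is $\kappa>0$ such that, for every $\varepsilon>0$,

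$$\|Fx-x^*\|^2\le\max\{\varepsilon,\ (1-\kappa\theta)\|x-x^*\|^2\}$$

at **every** feasible point $x$, as soon as $\theta$ and $\alpha/\theta$ are small enough. Taking $Fx=x$ gives the implicit theorem, and iterating gives the explicit one. Of the usual argument, only a quadratic estimate and one passage to a weak limit remain. The induction for boundedness, the case analysis, the scalar lemmas and the separate treatment of the implicit scheme all disappear.

Two ingredients are borrowed, although we prove what we use of them. Proposition 3.1 rests on the sharp constant of Ogura and Yamada for a composition of averaged mappings [18, 19]. The idea of examining only steps that make poor progress is Maingé's [11]. The simplification comes from applying that idea to arbitrary points instead of an orbit, and from measuring progress against the factor $1-\kappa\theta$ instead of $1$.

## 2 Preliminaries

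Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. For $L>0$, a mapping $G:C\to H$ is *$\frac1L$-inverse strongly monotone* ($\frac1L$-ism) if

$$\|Gx-Gz\|^2\le L\langle Gx-Gz,x-z\rangle,\qquad x,z\in C.$$

Such a mapping is $L$-Lipschitz, by the Cauchy–Schwarz inequality.

The metric projection $P_Ca$ of $a\in H$ is the unique point of $C$ satisfying

$$\langle a-P_Ca,\ y-P_Ca\rangle\le0,\qquad y\in C. \tag{1}$$

Adding two instances of (1) gives

$$\langle (a-b)-(P_Ca-P_Cb),\ P_Ca-P_Cb\rangle\ge0,\qquad a,b\in H. \tag{2}$$

Hence $P_C$ is nonexpansive and $I-P_C$ is $1$-ism.

The convergence proof uses three further textbook facts:

- A contraction of $C$ into itself has exactly one fixed point.
- A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.
- A point $z\in C$ minimizes a differentiable convex function $f$ over $C$ if and only if $\langle\nabla f(z),y-z\rangle\ge0$ for all $y\in C$.

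## 3 Main results

We study the problem

$$\min_{x\in C}f(x) \tag{3}$$

under the assumptions of [7], which remain in force throughout this section.

**(A)** The function $f$ is convex and Fréchet differentiable, $\nabla f$ is $\frac1L$-ism on $C$, and the solution set $S$ of (3) is nonempty. The step size satisfies $0<\gamma<2/L$, and $h:C\to H$ is a contraction with constant $\rho\in[0,1)$.

The set $S$ is closed and convex, so $P_Sh$ is a contraction of $C$. Let $x^*$ be its fixed point. By (1), applied to $S$, this is the unique solution of the variational inequality

$$x^*\in S,\qquad\langle(I-h)x^*,z-x^*\rangle\ge0\quad\text{for all }z\in S. \tag{4}$$

For $0\le\alpha<\frac2\gamma-L$, put $f_\alpha=f+\frac\alpha2\|\cdot\|^2$ and $\ell_\alpha=\gamma(L+\alpha)\in(0,2)$. Tian's mapping $T_\alpha:C\to H$ is defined by

$$P_C(I-\gamma\nabla f_\alpha)=\lambda_\alpha I+(1-\lambda_\alpha)T_\alpha,\qquad\lambda_\alpha=\frac{2-\ell_\alpha}4.$$

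Equivalently,

$$T_\alpha=I-\sigma_\alpha R_\alpha,\qquad\text{where}\quad R_\alpha=I-P_C(I-\gamma\nabla f_\alpha),\quad\sigma_\alpha=\frac4{2+\ell_\alpha}<2.$$

The optimality condition, (1), and the nonexpansiveness of $P_C$ show that, for $x\in C$,

$$R_0x=0\iff x\in S,\qquad\qquad\|R_\alpha x-R_0x\|\le\gamma\alpha\|x\|. \tag{5}$$

Call $(\theta,\alpha)$ *admissible* if $0<\theta\le1$ and $0\le\alpha<\frac2\gamma-L$. For such a pair, set

$$W_{\theta,\alpha}=\theta h+(1-\theta)T_\alpha=I+\theta(h-I)-(1-\theta)\sigma_\alpha R_\alpha. \tag{6}$$

The implicit scheme takes fixed points of the mappings $P_CW_{\theta,\alpha}$, and the explicit scheme applies these mappings in succession. We write $\kappa=(1-\rho^2)/2\in(0,\frac12]$.

### 3.1 Convergence of the implicit scheme

The next two propositions serve both schemes.

**Proposition 3.1** *Let $(\theta,\alpha)$ be admissible, let $x,z\in C$, and put $r=R_\alpha x-R_\alpha z$. Then*

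$$\langle r,x-z\rangle\ge\Big(1-\frac{\ell_\alpha}4\Big)\|r\|^2, \tag{7}$$

$$\|W_{\theta,\alpha}x-W_{\theta,\alpha}z\|^2\le(1-2\kappa\theta)\|x-z\|^2-(1-\theta)c_\alpha\|r\|^2, \tag{8}$$

*where $c_\alpha=2\ell_\alpha(2-\ell_\alpha)/(2+\ell_\alpha)^2>0$.*

*Proof* Put $w=x-z$, $d=\nabla f(x)-\nabla f(z)$ and $g=\gamma(d+\alpha w)$. Since

$$(L+\alpha)\langle d+\alpha w,w\rangle-\|d+\alpha w\|^2=\big(L\langle d,w\rangle-\|d\|^2\big)+\alpha\big(L\|w\|^2-\langle d,w\rangle\big)\ge0,$$

we have $\langle g,w\rangle\ge\|g\|^2/\ell_\alpha$. The points $x-\gamma\nabla f_\alpha(x)$ and $z-\gamma\nabla f_\alpha(z)$ differ by $w-g$, and their projections differ by $w-r$. Thus (2) reads $\langle r-g,w-r\rangle\ge0$, and so

$$\langle r,w\rangle\ge\|r\|^2+\frac{\|g\|^2}{\ell_\alpha}-\|g\|\,\|r\|\ge\Big(1-\frac{\ell_\alpha}4\Big)\|r\|^2.$$

This is (7). It implies

$$\|T_\alpha x-T_\alpha z\|^2=\|w-\sigma_\alpha r\|^2\le\|w\|^2-\sigma_\alpha\Big(2-\frac{\ell_\alpha}2-\sigma_\alpha\Big)\|r\|^2=\|w\|^2-c_\alpha\|r\|^2.$$

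Together with $\|h(x)-h(z)\|^2\le(1-2\kappa)\|w\|^2$ and the convexity of $\|\cdot\|^2$, this gives (8). □

**Proposition 3.2** *For every $\varepsilon>0$ there is $\delta>0$ such that, whenever $(\theta,\alpha)$ is admissible with $\theta\le\delta$ and $\alpha\le\delta\theta$,*

$$\|P_CW_{\theta,\alpha}x-x^*\|^2\le\max\{\varepsilon,\ (1-\kappa\theta)\|x-x^*\|^2\}\qquad\text{for all }x\in C.$$

*Proof* Suppose this fails for some $\varepsilon>0$. Then there are admissible pairs $(\theta_n,\alpha_n)$ with $\theta_n\to0$ and $\alpha_n/\theta_n\to0$, and points $v_n\in C$, such that, with $W_n=W_{\theta_n,\alpha_n}$ and $y_n=P_CW_nv_n$,

$$\|y_n-x^*\|^2>\max\{\varepsilon,\ (1-\kappa\theta_n)\|v_n-x^*\|^2\}. \tag{9}$$

Put $r_n=R_{\alpha_n}v_n-R_{\alpha_n}x^*$ and $u_n=(W_nx^*-x^*)/\theta_n$. By (5), $\|R_{\alpha_n}x^*\|\le\gamma\alpha_n\|x^*\|=o(\theta_n)$, so (6) gives $u_n\to h(x^*)-x^*$.

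By (1),

$$
\begin{aligned}
2\|y_n-x^*\|^2&\le2\langle W_nv_n-x^*,\ y_n-x^*\rangle\\
&\le\|W_nv_n-W_nx^*\|^2+\|y_n-x^*\|^2+2\theta_n\langle u_n,y_n-x^*\rangle.
\end{aligned}
$$

By (8), (9) and the inequality $1-2\kappa\theta_n\le(1-\kappa\theta_n)^2$,

$$\|W_nv_n-W_nx^*\|^2\le(1-\kappa\theta_n)\|y_n-x^*\|^2-(1-\theta_n)c_{\alpha_n}\|r_n\|^2.$$

Combining these estimates and dividing by $\theta_n$, we obtain

$$\kappa\|y_n-x^*\|^2+\frac{(1-\theta_n)c_{\alpha_n}}{\theta_n}\|r_n\|^2\le2\langle u_n,y_n-x^*\rangle. \tag{10}$$

The first term of (10) gives $\|y_n-x^*\|\le2\|u_n\|/\kappa$. Hence $\{y_n\}$ is bounded, and by (9) so is $\{v_n\}$. Since $c_{\alpha_n}\to c_0>0$ and $\theta_n\to0$, the second term then forces $r_n\to0$. Therefore $R_{\alpha_n}v_n\to0$, and (5) and (6) yield

$$R_0v_n\to0,\qquad\|y_n-v_n\|\le\|W_nv_n-v_n\|\le\theta_n\|h(v_n)-v_n\|+2\|R_{\alpha_n}v_n\|\to0.$$

Pass to a subsequence with $v_n\rightharpoonup z\in C$, so that also $y_n\rightharpoonup z$. By (7) with $\alpha=0$,

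$$\tfrac12\|R_0v_n-R_0z\|^2\le\langle R_0v_n-R_0z,\ v_n-z\rangle\to0.$$

Thus $R_0z=0$, that is, $z\in S$. Letting $n\to\infty$ in (10) and using (9) and (4), we reach the contradiction

$$\kappa\varepsilon\le2\langle h(x^*)-x^*,\ z-x^*\rangle\le0.\qquad\square$$

**Theorem 3.1** *Assume* (A). *For $s\in(0,1)$, let $t_s\in[0,\frac2\gamma-L)$, with $t_s=o(s)$ as $s\to0$. Then the equation*

$$x_s=P_C[sh(x_s)+(1-s)T_{t_s}x_s]$$

*has a unique solution $x_s\in C$. As $s\to0$, $x_s$ converges in norm to the minimizer $x^*$ determined by* (4).

*Proof* By (8), $P_CW_{s,t_s}$ is a contraction of $C$, so $x_s$ exists and is unique. Given $\varepsilon>0$, Proposition 3.2 shows that, for all small $s$,

$$\|x_s-x^*\|^2\le\max\{\varepsilon,\ (1-\kappa s)\|x_s-x^*\|^2\}.$$

This forces $\|x_s-x^*\|^2\le\varepsilon$. □

### 3.2 Convergence of the explicit scheme

**Theorem 3.2** *Assume* (A). *Let $\{\theta_n\}\subset(0,1]$ and $\{\alpha_n\}\subset[0,\frac2\gamma-L)$ satisfy*

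(i) *$\theta_n\to0$ and $\alpha_n=o(\theta_n)$;*

(ii) *$\sum_{n=0}^\infty\theta_n=\infty$.*

*Then, for every $x_0\in C$, the sequence defined by*

$$x_{n+1}=P_C[\theta_nh(x_n)+(1-\theta_n)T_{\alpha_n}x_n],\qquad n\ge0,$$

*converges in norm to the minimizer $x^*=P_Sh(x^*)$, the unique solution of* (4).

*Proof* Let $\varepsilon>0$. By (i), Proposition 3.2 applies to every step from some index $N$ on. By induction,

$$\|x_n-x^*\|^2\le\max\Big\{\varepsilon,\ \|x_N-x^*\|^2\prod_{j=N}^{n-1}(1-\kappa\theta_j)\Big\},\qquad n\ge N.$$

The product tends to $0$ by (ii). Hence $\|x_n-x^*\|^2\le\varepsilon$ for all large $n$. □

**Remark 3.1** Theorems 3.1 and 3.2 contain the theorems with the same numbers in [7]. Theorem 3.2 of [7] also assumes

$$\sum_n|\theta_{n+1}-\theta_n|<\infty\qquad\text{and}\qquad\sum_n|\alpha_{n+1}-\alpha_n|<\infty.$$

The first of these conditions excludes, for example, $\theta_n=(2+(-1)^n)/(n+4)$, which is allowed here. Both can be dropped because $c_0>0$, a stronger property than the nonexpansiveness of $T_\alpha$ used in [7].

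**Remark 3.2** Step (3°) of the proof of Theorem 3.2 in [7] replaces $T_{\alpha_n}x_n$ by its projection onto $C$, although $T_\alpha$ need not map $C$ into itself. For example, take $C=[0,\infty)\subset\mathbb R$, $f(x)=\frac12(x+1)^2$ and $L=\gamma=1$. Then $T_\alpha x=-\frac{1-\alpha}{3+\alpha}\,x\notin C$ for all $x>0$ and $\alpha\in[0,1)$. The proof above does not require $T_\alpha(C)\subset C$.

## 4 Application of the iterative method

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [20] asks for a point of

$$\Gamma=\{x\in C:Ax\in Q\}.$$

Theorem 3.2 yields Theorem 4.1 of [7], again without the summability conditions.

**Theorem 4.1** *Suppose that $\Gamma\ne\emptyset$, that $0<\mu<2/\|A\|^2$, and that $h:C\to H_1$ is a contraction. Let $\{\theta_n\}\subset(0,1]$ and $\{\alpha_n\}\subset[0,\frac2\mu-\|A\|^2)$ satisfy* (i) *and* (ii) *of Theorem 3.2. Define $T_n$ by*

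$$P_C[I-\mu(A^*(I-P_Q)A+\alpha_nI)]=\lambda_nI+(1-\lambda_n)T_n,\qquad\lambda_n=\frac{2-\mu(\|A\|^2+\alpha_n)}4.$$

*Then, for every $x_0\in C$, the iterates $x_{n+1}=P_C[\theta_nh(x_n)+(1-\theta_n)T_nx_n]$ converge in norm to the unique fixed point of $P_\Gamma h$.*

*Proof* The function $f(x)=\frac12\|(I-P_Q)Ax\|^2$ is convex and Fréchet differentiable, with $\nabla f=A^*(I-P_Q)A$ (see [21]). Since $\Gamma\neq\emptyset$, its set of minimizers over $C$ is $\Gamma$. For $x,z\in C$, put $e=(I-P_Q)Ax-(I-P_Q)Az$. As $I-P_Q$ is $1$-ism,

$$\|A^*e\|^2\le\|A\|^2\|e\|^2\le\|A\|^2\langle e,Ax-Az\rangle=\|A\|^2\langle A^*e,x-z\rangle.$$

Hence (A) holds with $L=\|A\|^2$ and $\gamma=\mu$, and Theorem 3.2 applies. □
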